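\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}_{n,d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One File Placement for Every Task Set: The Order-Optimal Placement--Delivery Tradeoff in Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master places files from a library of size $n$ on $N$ workers. It then learns a set $\X$ of subfunctions, each depending on $d\ge2$ files, and may deliver $R$ more files to each worker. No worker may compute more than $\lceil\delta|\X|/N\rceil$ subfunctions, where $\delta>1$ is fixed. We determine the order of the communication cost at which a single placement serves \emph{every} $\X$, including sparse or skewed sets chosen with knowledge of the placement. For $\pi_0=n/N^{1/d}$ and $d-1\le R\le\pi_0$, the optimal total number of files per worker is $\min\{n,\pi_0(\ln(e\pi_0/R))^{1/d}\}$, up to factors that depend only on $\delta$. In particular, a placement larger than the covering bound $\pi_0$ by a factor $O((\ln n)^{1/d})$ balances every task set after only $d-1$ files are sent to each worker. The converse also holds for coded placement and delivery, provided that workers must recover their input files. We then treat the case of no delivery. For fixed $d$ and $\eps$, and for storage $\pi\ge C$ with $N\ge C(n/\pi)^d\ln n$, one placement has, on every $\X$, a load within a factor $1+\eps$ and rounding of the best placement that knows $\X$ up to a relabeling of the files. These placements are random. For fixed $d$, we also give an explicit one that delivers $d$ files and loses a polylogarithmic factor.
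\end{abstract}

\section{Introduction}

Many large computations consist of subfunctions that each read a few files from a common library. Kernel evaluations, higher-order statistics and particle interactions are examples. Files are costly to move, and the set of required subfunctions changes from one job to the next. One would therefore like to place the files once, and still spread every later job evenly over the workers.

\paragraph*{Blind allocation and its limitation}
Maheri, Namboodiri and Elia~\cite{MNE} posed this problem for $n$ files, $N$ workers and a task set $\X$ of $d$-subsets of the files. Their interweaved-cliques (IC) design ignores $\X$ and, in a broad parameter range, stores at most $4e\pi_0$ files per worker, where
\[
\pi_0\triangleq n/N^{1/d}.
\]
This cost is order-optimal when $\X$ has constant density. Balanced computation, however, is guaranteed only with high probability, and only when $\X$ is an independent random thinning of all $d$-subsets. Task sets such as neighbor lists and similarity graphs are sparse, clustered and skewed. We ask what it costs to serve all task sets.

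\begin{example}\label{ex:two}
Let $d=2$ and $N<n$, and let each worker store $O(n/\sqrt N)$ files. Some file is held by only $O(\sqrt N)$ workers. If $\X$ consists of all pairs through this file, all other workers are idle. Sending them that one file removes the difficulty. Now choose instead a small set of workers, and let $\X$ consist of the pairs that no other worker holds. This task set need not have a popular file, and it is much less clear that a few extra files can help.
\end{example}

\paragraph*{Preliminary description of the model}
The example suggests two phases, as in coded caching~\cite{MaN}. In the \emph{placement phase}, each worker receives at most $\pi$ files, before $\X$ is known. In the \emph{delivery phase}, the master assigns the tasks and sends each worker the at most $R$ files that it still lacks. The cost $\pi$ is paid once, while $R$ is the reshuffling cost of each job. The blind setting of~\cite{MNE} is $R=0$.

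\paragraph*{Connection to earlier work}
Random hashing balances a task set that is fixed in advance and has limited skew. This is the setting of the HyperCube analysis of Beame, Koutris and Suciu~\cite{BKS} and, for $d=2$, of the intersecting systems of Yakunin, Kupavskii, Sushin and Moiseev~\cite{YKSM}. Both works handle skew by inspecting the input and treating its heavy elements separately. For tasks that read one file, expander-based replication goes back to Upfal and Wigderson~\cite{UW}, and Fan et al.~\cite{FLAK} balance a secret random placement by caching a few popular items. Here the placement is public, tasks read several files, and all task sets must be served by the same placement.

Several of our tools have known origins. The planting identity in Lemma~\ref{lem:poor} is the device used in~\cite{MNSZ} to prove the spread lemma of~\cite{ALWZ}. Lemma~\ref{lem:greedy} adapts the greedy covering argument. Lemma~\ref{lem:sparse} is a monotone, relative-error form of DNF sparsification~\cite{GMR,LWZ}. The averaging in Lemma~\ref{lem:avoid} follows the degree lower bound for dispersers~\cite{RT}. Optimality up to relabeling is modeled on order-oblivious instance optimality~\cite{ABC}.

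\subsection{Brief Summary of Main Results}
Fix a load factor $\delta>1$. Theorem~\ref{thm:main} shows that for $d-1\le R\le\pi_0$, the least placement cost $\pi^\star$ that serves every task set satisfies
\[
\pi^\star+R\asymp\min\Big\{n,\ \pi_0\Big(\ln\frac{e\pi_0}{R}\Big)^{1/d}\Big\},
\]
with constants independent of $n$, $N$, $d$ and $R$. Thus, for fixed $d$, the reshuffling cost decays exponentially in $(\pi/\pi_0)^d$ until it reaches $d-1$ files. When $N\le n-d+1$, going below $d-1$ forces $\pi=\Omega(n/d)$.

Some task sets therefore cannot be balanced when $R=0$. For fixed $d$ and storage above a constant multiple of $1+\pi_0(\ln n)^{1/d}$, Theorem~\ref{thm:instance} gives the best blind load of each individual $\X$, within $1+\eps$ and rounding. One placement attains all these loads at once.

\subsection*{Algorithmic Traits}
The placement consists of independent random subsets and is drawn only once. With probability above $1/2$, it works for all future task sets, even if these are chosen adaptively. Tasks are assigned by a deterministic rule in time polynomial in $n$, $N$ and $|\X|$. The rule rests on one observation: a worker that receives the files of a \emph{single} well-chosen task can usually compute a full share of the other tasks. Theorem~\ref{thm:explicit} removes the randomness for fixed $d$, at a polylogarithmic loss.

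\subsection{Paper Organization and Notation}
Section~\ref{sec:setup} defines the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:scheme} gives the schemes. Sections~\ref{sec:comp} and~\ref{sec:concl} compare and conclude. The appendices prove the lemmas and the converses.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $\A=\binom{[n]}{d}$, with $n\ge d\ge2$ throughout. For a probability distribution $\nu$ on $d$-sets, $\nu[V]$ is the total mass of the $d$-sets contained in $V$. For $d\le k\le M$, we often use
\begin{equation}\label{eq:ratio}
\Big(\frac{k}{eM}\Big)^d\le\binom kd\Big/\binom Md\le\Big(\frac kM\Big)^d .
\end{equation}

\section{Problem Statement and Setup}\label{sec:setup}

A \emph{placement} of cost $\pi$ is a list $\cS=(S_1,\dots,S_N)$ of subsets of $[n]$, each of size at most $\pi$. For $\Ph\subseteq\A$, let $\alpha(\Ph)$ be the set of files used by the tasks in $\Ph$.

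\begin{definition}
A placement of cost $\pi$ is \emph{$(\pi,R,\delta)$-universal} if every $\X\subseteq\A$ has a partition $\Ph_1,\dots,\Ph_N$ with
\begin{equation}\label{eq:univ}
|\alpha(\Ph_b)\setminus S_b|\le R
\quad\text{and}\quad
|\Ph_b|\le\lceil\delta|\X|/N\rceil\qquad\text{for all }b\in[N].
\end{equation}
The least $\pi$ for which such a placement exists is denoted by $\pi^\star(R,\delta)$.
\end{definition}

Storing the whole library shows that $\pi^\star\le n$. In the metrics of~\cite{MNE}, condition~\eqref{eq:univ} gives communication cost $\pi_\X\le\pi+R$. For integer $\delta$, it also gives computation cost $\delta_\X=\max_b|\Ph_b|/\lceil|\X|/N\rceil\le\delta$.

In a \emph{coded} scheme, the files $W_1,\dots,W_n$ are independent and uniform, and entropy $H$ is measured in files. Worker $b$ stores an arbitrary function $Z_b$ of the library with $H(Z_b)\le\pi$. For each $\X$, the master chooses a partition that depends only on $\X$ and obeys the load bound in~\eqref{eq:univ}. It sends worker $b$ a message of entropy at most $R$. From this message and $Z_b$, the worker must recover the files in $\alpha(\Ph_b)$. This model allows files to be split into subfiles.

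For the case of no delivery, let $L_\cS(\X)$ be the least value of $\max_b|\Ph_b|$ over partitions with $\alpha(\Ph_b)\subseteq S_b$ for all $b$. It is infinite if there is no such partition. For $d\le\pi\le n$, let $\mu_\pi(\Y)$ be the probability that a uniformly random $\pi$-subset of $[n]$ contains a member of $\Y$. For nonempty $\X$, define
\[
\Lambda_\pi(\X)=\max_{\emptyset\ne\Y\subseteq\X}\frac{|\Y|}{\mu_\pi(\Y)},
\qquad
\Delta_\pi(\X)=\max_{1\le|J|\le d}\deg_\X(J)\Big(\frac n\pi\Big)^{|J|},
\]
where $\deg_\X(J)$ counts the tasks that contain $J\subseteq[n]$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\delta>1$ and $\eps=\min\{\delta-1,1\}$. Let $R$ be an integer with $d-1\le R\le\pi_0$, and put $\lambda=\ln(e\pi_0/R)$. Then
\begin{align}
\pi^\star(R,\delta)&\le 2800\,\pi_0\,(\lambda/\eps^3)^{1/d},\label{eq:upper}\\
\pi^\star(R,\delta)+R&\ge\min\Big\{\frac{n}{(8\delta)^{1/d}},\ \pi_0\Big(\frac{\lambda}{\ln(1000\,d\,\delta^2)}\Big)^{1/d}\Big\}.\label{eq:lower}
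\end{align}
If instead $R\le d-2$ and $N\le n-d+1$, then $\pi^\star(R,\delta)\ge n/((\delta+1)(d-1))$.
\end{theorem}

\begin{proof}
Sections~\ref{sec:greedy}--\ref{sec:param} prove~\eqref{eq:upper}. Appendix~\ref{app:converse} proves the two lower bounds.
\end{proof}

\begin{cor}\label{cor:scaling}
For $\delta>1$ and integers $R$ with $d-1\le R\le\pi_0$,
\[
\pi^\star(R,\delta)+R\asymp\min\{n,\pi_0\lambda^{1/d}\},
\]
with constants that depend only on $\delta$. The same holds for the optimum over coded schemes.
\end{cor}

\begin{proof}
We have $R\le\pi_0\le\min\{n,\pi_0\lambda^{1/d}\}$, and $(\ln(1000d\delta^2))^{1/d}$ is bounded uniformly in $d$. This gives the first claim. By Appendix~\ref{app:coded}, a coded scheme yields a $(\lfloor2\pi\rfloor,2R,\delta)$-universal placement. The converse in Appendix~\ref{app:converse} holds for every positive integer delivery cost, and $\ln(e\pi_0/(2R))\ge0.3\lambda$.
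\end{proof}

We next consider $R=0$. Below, $\sigma\X$ is the image of $\X$ under a uniformly random permutation $\sigma$ of the files.

\begin{theorem}\label{thm:instance}
Let $d\le\pi\le n$, and let $\X$ range over the nonempty subsets of $\A$.
\begin{enumerate}
\item[(i)] Every placement $\cS$ of cost $\pi$ satisfies $\E_\sigma L_\cS(\sigma\X)\ge\Lambda_\pi(\X)/N$. Moreover,
\begin{equation}\label{eq:codeg}
\max\{|\X|,\Delta_\pi(\X)\}\le\Lambda_\pi(\X)\le|\X|+(2e)^d\Delta_\pi(\X).
\end{equation}
\item[(ii)] For $0<\eps\le1$ there is $C=C(d,\eps)$ such that, if $\pi\ge C$ and $N\ge C(n/\pi)^d\ln n$, then one placement $\cS^\star$ of cost $\pi$ satisfies
\[
L_{\cS^\star}(\X)\le\lceil(1+\eps)\Lambda_\pi(\X)/N\rceil\qquad\text{for all }\X.
\]
\item[(iii)] For $a\ge1$ there is $c=c(d,a)>0$ with the following property. If $\pi\le cn$ and a placement of cost $\pi$ satisfies $L_\cS(\X)\le\lceil a\Lambda_\pi(\X)/N\rceil$ for all $\X$, then $N\ge c(n/\pi)^d\ln(cn/N)$.
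\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is proved in Section~\ref{sec:zero}, and parts (i) and (iii) in Appendix~\ref{app:instance}.
\end{proof}

\begin{remark}
The placement in (i) may be designed for the particular hypergraph $\X$. It lacks only the labels of the files. Part (ii) matches this competitor without knowing anything about $\X$. By (iii), the factor $\ln n$ is necessary when $N\le n^{1-\Omega(1)}$ and $\pi/n$ is small. A placement that also knows the labels can do better on sparse sets, and we do not claim to match it.
\end{remark}

\begin{cor}\label{cor:skew}
Fix $d$ and $\delta>1$, and let $N\le\binom nd$. There is a placement of cost $O(\pi_0(\ln n)^{1/d})$ that has load at most $\lceil\delta|\X|/N\rceil$, without delivery, on every $\X$ satisfying $\deg_\X(J)\le|\X|/N^{|J|/d}$ for all nonempty $J$.
\end{cor}

\begin{proof}
Choose $\eps\le1$ with $(1+\eps)^2\le\delta$, and take $\pi=\lceil C'\pi_0(\ln n)^{1/d}\rceil$ for a large constant $C'$. If $\pi\ge n$, store everything. Otherwise Theorem~\ref{thm:instance}(ii) applies, since $\pi_0\ge1$. Also $\Delta_\pi(\X)\le|\X|\pi_0/\pi\le\eps(2e)^{-d}|\X|$, so~\eqref{eq:codeg} gives $\Lambda_\pi(\X)\le(1+\eps)|\X|$.
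\end{proof}

\begin{theorem}\label{thm:explicit}
For fixed $d$ and $\delta>1$, there is a constant $C$ such that a $(\pi,d,\delta)$-universal placement with $\pi\le C\pi_0(\ln 2n)^C$ can be computed deterministically in time polynomial in $n$ and $N$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:explicit}.
\end{proof}

\section{Achievable Schemes}\label{sec:scheme}

We first isolate a property of the placement under which a greedy assignment succeeds. We then show that random placements have this property, reduce the delivery from $d$ files to $d-1$, and choose the parameters. Throughout, $0<\eps\le1$.

\subsection{Bundles and Greedy Assignment}\label{sec:greedy}

Split the files into $M\ge d$ \emph{bundles} of size at most $s$. Worker $b$ stores the bundles indexed by a set $V_b\subseteq[M]$ of size at most $k$. Give each task a \emph{label}, which is any fixed $d$-subset of $[M]$ that includes the bundles of all its files.

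\begin{definition}
Let $t\ge1$ be an integer and $\nu$ a distribution on $\binom{[M]}d$. Worker $b$ is \emph{$t$-poor} for $\nu$ if $\nu[V_b\cup F]<1/(2t)$ for every $F\in\binom{[M]}d$.
\end{definition}

Given $\X$, put $L=\lceil(1+\eps)|\X|/N\rceil$ and repeat the following steps while tasks remain.

\paragraph*{Step 1 -- Choosing a worker}
Let $\nu$ be uniform on the distinct labels of the remaining tasks. Choose an unused worker $b$ and a $d$-set $F$ with $\nu[V_b\cup F]\ge1/(2t)$. Deliver the bundles in $F$ to $b$.

\paragraph*{Step 2 -- Loading the worker}
Consider the remaining tasks whose labels lie in $V_b\cup F$. If there are at most $L$, assign all of them to $b$ and call the round \emph{clearing}. Otherwise assign $L$ of them and call the round \emph{full}.

\begin{lemma}\label{lem:greedy}
Let $G\ge1$ satisfy $\binom Md\le tG$. Suppose that every $\nu$ has at most $P$ workers that are $t$-poor, and that $P+2t(1+\ln G)\le\eps N/2$. Then the procedure assigns every task, so the placement is $(ks,ds,1+\eps)$-universal.
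\end{lemma}

The proof is in Appendix~\ref{app:greedy}.

\subsection{The Random Placement}\label{sec:random}

Let $d\le k\le M$, and let $V_1,\dots,V_N$ be independent uniform $k$-subsets of $[M]$. Set
\begin{equation}\label{eq:params}
G=\binom kd,\qquad \rho=\frac{G}{\binom Md},\qquad \ell=d\ln\frac{ek}{d},\qquad t=\Big\lceil\frac{8}{\eps\rho}\Big\rceil .
\end{equation}
Then $\ell\ge\max\{2,\ln G,\ln k\}$ and $\binom Md\le tG$.

\begin{lemma}\label{lem:poor}
With probability at least $1-e^{-t\ell}$, every distribution $\nu$ has at most $\eps N/4+8t\ell$ workers that are $t$-poor. This remains true if $F$ is required to lie in the support of $\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:poor}. By the last sentence of the lemma, Step 1 only needs to search over workers and remaining labels. Now assume that
\begin{equation}\label{eq:cond}
N\rho\ge1200\,d\,\ell/\eps^2 .
\end{equation}
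Since $t\le9/(\eps\rho)$, this implies
\begin{equation}\label{eq:slack}
33\,d\,t\,\ell\le\eps N/4 .
\end{equation}
As $2t(1+\ln G)\le3t\ell$, Lemmas~\ref{lem:greedy} and~\ref{lem:poor} show that the placement is $(ks,ds,1+\eps)$-universal with probability at least $1-e^{-t\ell}$.

\subsection{From $d$ Delivered Files to $d-1$}

When bundles are single files, one delivered file can be saved. Every task other than $F$ itself omits some file of $F$, so dropping one file keeps a fraction of the available tasks. The last few tasks are handled by a matching.

\begin{lemma}\label{lem:last}
If $s=1$, $M=n$ and~\eqref{eq:cond} holds, then the random placement is $(k,d-1,1+\eps)$-universal with probability greater than $1/2$.
\end{lemma}

The proof is in Appendix~\ref{app:last}.

\subsection{Choice of Parameters}\label{sec:param}

Let $d-1\le R\le\pi_0$, so that $\lambda\ge1$. Choose
\[
s=\max\{1,\lfloor R/d\rfloor\},\quad M=\lceil n/s\rceil,\quad y=700(\lambda/\eps^3)^{1/d},\quad k=\lceil yM/N^{1/d}\rceil .
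\]
We have $R/(2d)\le s\le2R/d\le n$. Hence $Ms\le2n$ and $M/N^{1/d}\ge\pi_0/s\ge d/2$. It follows that $d\le k\le2yM/N^{1/d}$ and $ks\le4y\pi_0$, and $4y\pi_0$ is the right side of~\eqref{eq:upper}.

If $k\ge M$, then $n\le ks$ and we store everything. Otherwise, $k/d\le8y\pi_0/R$ gives
\[
\frac{\ell}{d}\le\lambda+\ln5600+\frac32\ln\frac\lambda\eps\le\frac{12\lambda}{\eps}.
\]
By~\eqref{eq:ratio}, and since $(700/e)^d\ge14400\,d^2$ for $d\ge2$,
\[
N\rho\ge\Big(\frac ye\Big)^d\ge\frac{14400\,d^2\lambda}{\eps^3}\ge\frac{1200\,d\,\ell}{\eps^2}.
\]
So~\eqref{eq:cond} holds. If $R\ge d$, then $ds\le R$ and Section~\ref{sec:random} applies. If $R=d-1$, then $s=1$ and Lemma~\ref{lem:last} applies. This proves~\eqref{eq:upper}.

\begin{remark}
For $R\ge d$, the scheme also tolerates unavailable workers. Build the placement with $\beta\eps$ in place of $\eps$, where $0<\beta\le1$. The hypothesis of Lemma~\ref{lem:greedy} then holds for every set $U$ of at least $\beta N$ workers. So every such $U$ can serve every $\X$ with load at most $\lceil(1+\eps)|\X|/|U|\rceil$.
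\end{remark}

\subsection{Allocation Without Delivery}\label{sec:zero}

We prove Theorem~\ref{thm:instance}(ii). For a placement, let $\Gamma(\Y)$ be the set of workers that store all files of at least one task in $\Y$. We want $|\Gamma(\Y)|$ to be nearly $N\mu_\pi(\Y)$ or larger for every $\Y$. The next lemma, proved in Appendix~\ref{app:sparse}, reduces this to small families. Put $\eta=\eps/6$ and $\tau=\eta\,(\eta\pi/(2edn))^d$.

\begin{lemma}\label{lem:sparse}
If $\pi\ge d^2/\eta$, then every nonempty $\Y\subseteq\A$ has a subfamily $\Y_0$ with
\[
\mu_\pi(\Y_0)\ge\tau|\Y_0|\qquad\text{and}\qquad\mu_\pi(\Y_0)\ge(1-\eta)^2\mu_\pi(\Y).
\]
\end{lemma}

Take $C=2(d+2)\eta^{-3}(2ed/\eta)^d$. The hypotheses of (ii) then give $\pi\ge d^2/\eta$ and $\eta^2N\tau/2\ge(d+2)\ln n$. Let $S_1,\dots,S_N$ be independent uniform $\pi$-subsets of $[n]$. If $|\Y_0|=j\ge1$ and $\mu_\pi(\Y_0)\ge\tau j$, the Chernoff bound gives
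\[
\Pr\big[|\Gamma(\Y_0)|<(1-\eta)N\mu_\pi(\Y_0)\big]\le e^{-\eta^2N\tau j/2}\le n^{-(d+2)j}.
\]
There are at most $n^{dj}$ families of size $j$, and $\sum_{j\ge1}n^{-2j}\le1/3$. So with probability at least $2/3$, none of these events occurs. In that case Lemma~\ref{lem:sparse} gives, for every $\Y$,
\[
|\Gamma(\Y)|\ge(1-\eta)^3N\mu_\pi(\Y)\ge N\mu_\pi(\Y)/(1+\eps).
\]
For $L=\lceil(1+\eps)\Lambda_\pi(\X)/N\rceil$, every $\Y\subseteq\X$ therefore satisfies $L|\Gamma(\Y)|\ge|\Y|$. Hall's theorem, applied with $L$ copies of each worker, gives the assignment.

\subsection{An Explicit Placement}\label{sec:explicit}

As in the IC design, each worker stores a union of $d$ families of files. Our families overlap, and they come from the dispersers of Ta-Shma, Umans and Zuckerman~\cite{TUZ}. We use their result in the following form.

\emph{For fixed $\gamma>0$ and all $1\le K\le n$, one can construct in polynomial time a bipartite graph with left side $[n]$, left degree $(\ln2n)^{O(1)}$, and at least $K/(\ln2n)^{O(1)}$ right vertices, in which any $K$ left vertices together are adjacent to all but a fraction $\gamma$ of the right vertices.}

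Put
\[
\eps=\min\{\delta-1,1\},\quad\eta=\frac{\eps}{32d},\quad q=\lfloor(\eps N/8)^{1/d}\rfloor,\quad K=\Big\lfloor\frac{q}{2(1+d\ln n)}\Big\rfloor .
\]
If $K=0$, then $n=O(\pi_0\ln n)$ and we store everything. Assume that $K\ge1$.

\paragraph*{Step 1 -- The families}
Suppose first that $K\le n$, and take the above graph with $\gamma=\eta/2$. Take copies of its right side until there are at least $q$ right vertices. This needs $(\ln2n)^{O(1)}$ copies. Then merge the right vertices into $q$ classes whose sizes differ by at most one. Copying preserves the fraction of missed vertices, and merging at most doubles it. The left degree is now at most some $D=(\ln2n)^{O(1)}$.

Let $\mathcal F_1,\dots,\mathcal F_q\subseteq[n]$ be the neighborhoods of the classes. At most $\eta q$ of them have more than $Dn/(\eta q)$ files, and we replace these by the empty set. Every $K$-set of files now meets all but at most $2\eta q$ families.

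Let $\xi$ be a distribution on $[n]$ with all atoms at most $1/K$. It is a mixture of uniform distributions on $K$-sets. A random $K$-set from this mixture misses $\mathcal F_c$ with probability at least $1-K\xi(\mathcal F_c)$. Hence
\begin{equation}\label{eq:disp}
\big|\{c\in[q]:\xi(\mathcal F_c)<1/(2K)\}\big|\le4\eta q .
\end{equation}
If $K>n$, no such $\xi$ exists, and we take all families empty.

\paragraph*{Step 2 -- The workers}
For each $(c_1,\dots,c_d)\in[q]^d$, let $\lfloor N/q^d\rfloor$ workers store $\mathcal F_{c_1}\cup\dots\cup\mathcal F_{c_d}$. Fewer than $q^d\le\eps N/8$ workers are left over, and they store nothing. The cost is at most $dDn/(\eta q)=\pi_0(\ln2n)^{O(1)}$.

\paragraph*{Step 3 -- Few workers are poor}
Let $\nu$ be a distribution on $\A$, and write a task as $v_1<\dots<v_d$. Choose $c_1,\dots,c_d$ independently and uniformly. For $i=1,\dots,d$, let $\xi$ be the law of $v_i$ under $\nu$, conditioned on the events chosen in the earlier steps.
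\begin{itemize}
\item If some file has $\xi$-mass above $1/K$, put it in $F$ and condition on $v_i$ being this file.
\item Otherwise, declare failure if $\xi(\mathcal F_{c_i})<1/(2K)$, and condition on $v_i\in\mathcal F_{c_i}$ if not.
\end{itemize}
The law $\xi$ depends only on $c_1,\dots,c_{i-1}$. By~\eqref{eq:disp}, failure has probability at most $4d\eta=\eps/8$. Without failure, $|F|\le d$ and $\nu[\mathcal F_{c_1}\cup\dots\cup\mathcal F_{c_d}\cup F]\ge(2K)^{-d}$.

So for $t=(2K)^d/2$, at most $\eps N/4$ workers are $t$-poor. With $G=n^d$, we have $2t(1+\ln G)\le q^d\le\eps N/8$. Lemma~\ref{lem:greedy} with $s=1$ proves Theorem~\ref{thm:explicit}.

\section{Comparison}\label{sec:comp}

In its parameter range, the IC design~\cite{MNE} has cost at most $4e\pi_0$ and achieves $\delta_\X\le5$ with high probability for a random $\X$. Theorem~\ref{thm:main} with $\delta=2$ achieves $\delta_\X\le2$ for every $\X$, at cost $O(\pi_0(\ln n)^{1/d})$ and with $d-1$ delivered files. Some increase in storage is unavoidable. For fixed $d$ and $\delta$, and growing $N$ and $\pi_0$, bound~\eqref{eq:lower} shows that any placement of cost $O(\pi_0)$ must deliver $\Omega(\pi_0)$ files to some worker for some $\X$. This is the order of placing the files again from scratch.

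For $d=2$, Yakunin et al.~\cite{YKSM} attain the sharp replication factor $(1+o(1))\sqrt N$ with almost perfect balance, when $N$ grows slowly with the graph. This is smaller than our replication. Their partition, however, either succeeds with high probability for a graph fixed in advance or is computed from the graph. Similarly, degree conditions like that of Corollary~\ref{cor:skew} appear in~\cite{BKS} for random hashing of one fixed input. The corollary serves all such inputs with one placement.

Finally, a placement that merely contains every task somewhere is a covering design. The classical bound of Erd\H{o}s and Spencer~\cite{ES} provides one with $(1+\ln G)/\rho$ blocks, in the notation of~\eqref{eq:params}. For fixed $d$ and $\eps$, condition~\eqref{eq:cond} asks for only a constant factor more, and it balances every task set.

\section{Conclusions}\label{sec:concl}

For every fixed load factor $\delta>1$ and every delivery cost between $d-1$ and $n/N^{1/d}$, we have determined the order of the communication cost of serving all task sets with one placement. Coding cannot improve this order when workers must recover their inputs. With no delivery and logarithmic redundancy, the best blind load of each task set is given by $\Lambda_\pi(\X)/N$, up to a factor $1+\eps$ and rounding.

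We have not optimized the constants, and our bounds do not match in their dependence on $\delta$. The sharp leading constant remains open, as does an explicit placement of optimal order.

\appendices

\section{Proofs of the Lemmas}

We use the following coupling twice. Let $V$ be a uniform $k$-subset of a finite set, and let $T$ be a fixed $d$-subset, with $d\le k$. Choose a uniform $(k-d)$-subset of $V\setminus T$ and add $T$ to it. By symmetry, the result is a uniform $k$-set containing $T$, and it lies inside $V\cup T$. So for every function $g$ that is nonincreasing under inclusion,
\begin{equation}\label{eq:couple}
\E\,g(V\cup T)\le\E[g(V)\mid T\subseteq V].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

The number of remaining labels starts at no more than $tG$ and never increases. A clearing round removes at least a fraction $1/(2t)$ of them, and at least one. After $\lceil2t\ln G\rceil$ clearing rounds, at most $t$ labels remain. So there are at most $\lceil2t\ln G\rceil+t\le2t(1+\ln G)$ clearing rounds.

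While tasks remain, the number of completed full rounds is less than
\begin{equation}\label{eq:full}
|\X|/L\le N/(1+\eps)\le(1-\eps/2)N .
\end{equation}
Fewer than $(1-\eps/2)N+2t(1+\ln G)+P\le N$ workers are therefore used or poor, and Step 1 can be carried out. Each worker receives at most $L$ tasks and at most $ds$ delivered files. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:poor}}\label{app:poor}

A \emph{test} is a pair $(F,\mathcal G)$, where $F$ is a $d$-subset of $[M]$ and $\mathcal G$ is a family of at most $t$ such subsets. A set $V$ \emph{fails} the test if $V\cup F$ contains no member of $\mathcal G$. Let $f(F,\mathcal G)$ be the probability that a uniform $k$-set fails it.

\paragraph*{All tests at once}
Put $Q=\binom Md\le tG$. The number of tests is at most
\[
Q\sum_{j\le t}\binom Qj\le tG\cdot G^t\Big(1+\frac1G\Big)^Q\le tG\,(eG)^t\le(eG)^{2t}\le e^{3t\ell}.
\]
For one test, the number $Y$ of failing workers is binomial with parameters $N$ and $f$. Hence $\E e^Y\le e^{2Nf}$ and $\Pr[Y>2Nf+4t\ell]\le e^{-4t\ell}$. So with probability at least $1-e^{-t\ell}$,
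\begin{equation}\label{eq:tests}
Y(F,\mathcal G)\le2Nf(F,\mathcal G)+4t\ell\qquad\text{for every test.}
\end{equation}
Fix a placement that satisfies~\eqref{eq:tests}.

\paragraph*{A random test}
Given any $\nu$, draw $T_0,T_1,\dots,T_t$ independently from $\nu$. Use the test $F=T_0$, $\mathcal G=\{T_1,\dots,T_t\}$. Let $V$ be an independent uniform $k$-set. By~\eqref{eq:couple}, and since $\Pr[T\subseteq V]=\rho$ for each $T$,
\begin{align*}
\E f=\E\,(1-\nu[V\cup T_0])^t
&\le\sum_T\nu(T)\,\E\big[(1-\nu[V])^t\mid T\subseteq V\big]\\
&=\frac1\rho\,\E\big[\nu[V](1-\nu[V])^t\big]\le\frac1{e\,t\rho}\le\frac{\eps}{16}.
\end{align*}
Here we used $z(1-z)^t\le ze^{-tz}\le1/(et)$ on $[0,1]$. Averaging~\eqref{eq:tests} gives $\E Y\le\eps N/8+4t\ell$.

Suppose that worker $b$ has $\nu[V_b\cup F]<1/(2t)$ for every $F$ in the support of $\nu$. By a union bound over $T_1,\dots,T_t$, it fails the random test with probability at least $1/2$. There are therefore at most $2\E Y\le\eps N/4+8t\ell$ such workers. \hfill$\square$

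\subsection{Proof of Lemma~\ref{lem:last}}\label{app:last}

Reserve $N'=\lceil48t\ell\rceil\le49t\ell$ workers, which~\eqref{eq:slack} permits. Put $p=k/n$. Then $t\ge1/\rho\ge p^{-d}\ge p^{-2}$, and $\ln n\le\ell+\ln(1/p)\le\ell/p$.

\paragraph*{Expansion of the reserve}
A fixed set of $v\le1/p$ files meets $V_b$ with probability at least $1-(1-p)^v\ge pv/2$. By the Chernoff bound, it meets fewer than $pvN'/4$ reserved workers with probability at most
\[
e^{-pvN'/16}\le e^{-3v\ell/p}\le n^{-3v}.
\]
Summing over all such sets gives at most $\sum_{v\ge1}n^{-2v}\le1/3$. So with probability at least $2/3-e^{-t\ell}>1/2$, no such set is exceptional and the conclusion of Lemma~\ref{lem:poor} holds. Fix such a placement.

\paragraph*{Greedy rounds}
Run the procedure on the unreserved workers while the number $z$ of remaining tasks exceeds $2t$, with the following change. Step 1 gives $b$ and $F$ such that $V_b\cup F$ contains $c\ge z/(2t)>1$ remaining tasks. At least $c-1\ge c/2$ of these differ from $F$, and each of those omits a file of $F$. So for some $u\in F$, the set $V_b\cup(F\setminus\{u\})$ contains at least $z/(4dt)$ remaining tasks. Deliver only $F\setminus\{u\}$, and perform Step 2 with this set.

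After $j$ clearing rounds, $z\le tG\,e^{-j/(4dt)}$. Hence $j<4dt\ell$ as long as $z>2t$. By~\eqref{eq:full} and~\eqref{eq:slack}, the number of workers that are used, reserved or poor is less than
\[
(1-\eps/2)N+4dt\ell+49t\ell+\eps N/4+8t\ell\le N,
\]
because $4d+57\le33d$. The procedure therefore continues until $z\le2t$.

\paragraph*{The last tasks}
We match the remaining tasks to distinct reserved workers, each holding at least one file of its task. Consider $j\le2t$ of these tasks, which together use $v$ files. If $v\le1/p$, they meet at least $pvN'/4\ge pvt\ge vp^{1-d}\ge v^d\ge j$ reserved workers. Otherwise, any $\lfloor1/p\rfloor\ge1/(2p)$ of their files already meet at least $N'/8\ge2t\ge j$ reserved workers. Hall's theorem gives the matching. Each matched worker receives one task and at most $d-1$ files. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

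Let $k=\lfloor\eta\pi/d\rfloor\ge\max\{d,\eta\pi/(2d)\}$. Let $V$ be a uniform $k$-subset of $[n]$, and put $\rho=\binom kd/\binom nd$. By~\eqref{eq:ratio}, $\eta\rho\ge\tau$.

Start from $\Y_0=\emptyset$. As long as adding some $T\in\Y$ increases $\mu_k(\Y_0)$ by at least $\eta\rho$, add it. At the end, $\mu_\pi(\Y_0)\ge\mu_k(\Y_0)\ge\tau|\Y_0|$. Moreover, for every $T\in\Y$,
\[
\Pr[V\text{ contains no member of }\Y_0\mid T\subseteq V]<\eta .
\]
By~\eqref{eq:couple}, $V\cup T$ contains a member of $\Y_0$ with probability at least $1-\eta$.

Let $V'$ be an independent uniform $(\pi-k)$-subset. It can be obtained by deleting $k$ random files from a uniform $\pi$-set. A task inside that $\pi$-set survives with probability at least $1-dk/\pi\ge1-\eta$. So $V'$ contains some $T\in\Y$ with probability at least $(1-\eta)\mu_\pi(\Y)$. Consequently, $V\cup V'$ contains a member of $\Y_0$ with probability at least $(1-\eta)^2\mu_\pi(\Y)$. The set $V\cup V'$ has at most $\pi$ elements and a permutation-invariant law, so it can be extended to a uniform $\pi$-set. This proves the second inequality. \hfill$\square$

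\section{Converse Bounds}

\subsection{Task Sets That Avoid Most Workers}

\begin{lemma}\label{lem:avoid}
Let $\kappa\ge1$, and let $\cS$ be a placement of cost $\pi$ with $(\pi/n)^d\le1/(8\kappa)$. Put $r=N(\pi/n)^d$. Then there are $U\subseteq[N]$ and $\X\subseteq\A$ with $\Gamma(\X)\subseteq U$ and
\[
|\X|\Big(1-\frac{\kappa|U|}{N}\Big)\ge\frac14(4\kappa)^{-2r}\binom nd .
\]
In particular, $|U|<N/\kappa$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ratio}, the average of $|\Gamma(\{T\})|$ over $T\in\A$ is at most $r$. Call $T$ \emph{light} if $|\Gamma(\{T\})|\le2r$. At least half of the tasks are light. Put each worker in $U$ independently with probability $\theta=1/(4\kappa)$, and let $\X$ consist of the light tasks with $\Gamma(\{T\})\subseteq U$. For a light task, $g=|\Gamma(\{T\})|\le2r\le N/(4\kappa)$, so
\[
\E\Big[\mathbf 1_{T\in\X}\Big(1-\frac{\kappa|U|}N\Big)\Big]=\theta^g\Big(1-\frac{\kappa(g+\theta(N-g))}{N}\Big)\ge\frac{\theta^{2r}}2 .
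\]
Sum over the light tasks, and choose a $U$ that attains at least the mean.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:main}}\label{app:converse}

Let $\cS$ be $(\pi,R,\delta)$-universal, where $R\ge1$ is any integer. We may assume that $\pi+R<n/(8\delta)^{1/d}$. Put $x=(\pi+R)/\pi_0$. Serving $\A$ requires $N\binom{\pi+R}d\ge\binom nd$, which is the covering bound of~\cite{MNE}. Hence $\pi+R\ge d$ and $x\ge1$.

Take $U$ and $\X$ from Lemma~\ref{lem:avoid} with $\kappa=\delta$, and note that $r\le x^d$. A worker outside $U$ can only compute tasks that use a delivered file. Their number is at most
\[
h=R\binom{\pi+R-1}{d-1}=\frac{dR}{\pi+R}\binom{\pi+R}{d}\le\frac{dR\,x^{d-1}}{\pi_0N}\binom nd ,
\]
and $h\ge1$. A worker in $U$ computes at most $\delta|\X|/N+1$ tasks. Therefore $|\X|(1-\delta|U|/N)\le N+Nh\le2Nh$. Comparing with Lemma~\ref{lem:avoid} gives
\[
(4\delta)^{-2x^d}\le8d\,x^{d-1}R/\pi_0 .
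\]
Taking logarithms and using $x\ge1$,
\[
\ln\frac{e\pi_0}R\le1+\ln(8d)+(d-1)\ln x+2x^d\ln(4\delta)\le x^d\ln(128e^2d\delta^2).
\]
Since $128e^2<1000$, this proves~\eqref{eq:lower}.

Now let $R\le d-2$ and $N\le n-d+1$. Let $J$ consist of the $d-1$ least replicated files. At most $(d-1)N\pi/n$ workers hold a file of $J$. Let $\X$ consist of the $n-d+1\ge N$ tasks that contain $J$. Only these workers can compute any of them, and each computes at most $(\delta+1)|\X|/N$. Hence $(d-1)N\pi/n\ge N/(\delta+1)$. \hfill$\square$

\subsection{From Coded to Uncoded Schemes}\label{app:coded}

Fix a worker $b$ in a coded scheme. For $B\subseteq[n]$, put $f(B)=H((W_j)_{j\in B}\mid Z_b)$. Then $f(B)\ge|B|-\pi$ and $f(B\cup B')\le f(B)+f(B')$. Choose $S_b$ to maximize $|S|-2f(S)$ over $S\subseteq[n]$. This choice does not depend on $\X$. Comparison with the empty set gives
\[
0\le|S_b|-2f(S_b)\le2\pi-|S_b|,
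\]
so $|S_b|\le2\pi$.

For any task set, the files in $B=\alpha(\Ph_b)$ are determined by $Z_b$ and a message of entropy at most $R$. Hence $f(B)\le R$. Comparison of $S_b$ with $S_b\cup B$ gives
\[
|B\setminus S_b|\le2\big(f(S_b\cup B)-f(S_b)\big)\le2f(B)\le2R .
\]
So $(S_1,\dots,S_N)$ is $(\lfloor2\pi\rfloor,2R,\delta)$-universal, with the same partitions. \hfill$\square$

\subsection{Parts (i) and (iii) of Theorem~\ref{thm:instance}}\label{app:instance}

\paragraph*{The load bound}
For nonempty $\Y\subseteq\X$, we have $L_\cS(\sigma\X)\ge|\Y|/|\Gamma(\sigma\Y)|$. Each $\sigma^{-1}S_b$ is a uniform set of size at most $\pi$, so $\E|\Gamma(\sigma\Y)|\le N\mu_\pi(\Y)$. Jensen's inequality gives $\E L_\cS(\sigma\X)\ge|\Y|/(N\mu_\pi(\Y))$. Now maximize over $\Y$.

\paragraph*{The bounds in~\eqref{eq:codeg}}
Put $p=\pi/n$ and $\rho=\binom\pi d/\binom nd$. The choice $\Y=\X$ gives $\Lambda_\pi(\X)\ge|\X|$. The tasks that contain $J$ form a family with $\mu_\pi\le p^{|J|}$, which gives $\Lambda_\pi(\X)\ge\Delta_\pi(\X)$.

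For the upper bound, let $Z$ count the members of $\Y\subseteq\X$ inside a uniform $\pi$-set $V$. Condition on $T\subseteq V$ for some $T\in\Y$. A task disjoint from $T$ then lies in $V$ with probability at most $\rho$. A task that meets $T$ exactly in $J\ne\emptyset$ does so with probability at most $p^{d-|J|}$. Using $p^d\le e^d\rho$,
\[
\E[Z\mid T\subseteq V]\le\rho|\X|+2^dp^d\Delta_\pi(\X)\le\rho\big(|\X|+(2e)^d\Delta_\pi(\X)\big).
\]
Since $\E Z=\rho|\Y|$ and $\E Z^2=\rho\sum_{T\in\Y}\E[Z\mid T\subseteq V]$, the Cauchy--Schwarz inequality gives
\[
\mu_\pi(\Y)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{|\Y|}{|\X|+(2e)^d\Delta_\pi(\X)} .
\]

\paragraph*{Part (iii)}
Put $\kappa=\lceil a(1+(2e)^d)\rceil$ and
\[
c=\min\Big\{(8\kappa)^{-1/d},\ \frac1{4d^2},\ \frac1{2\ln(4\kappa)}\Big\}.
\]
The placement contains every task somewhere, so $N\ge1/\rho\ge p^{-d}$. A set of $N$ pairwise disjoint tasks has $\Delta_\pi=p^{-d}\le N$. By~\eqref{eq:codeg} and the hypothesis, it is served with load at most $\kappa$, and hence by at least $N/\kappa$ workers.

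Take $U$ and $\X$ from Lemma~\ref{lem:avoid}. Since $|U|<N/\kappa$, the set $\X$ does not contain $N$ pairwise disjoint tasks. A maximal family of disjoint tasks in $\X$ thus uses at most $dN$ files, and these files meet every task of $\X$. Therefore
\[
\frac14(4\kappa)^{-2r}\binom nd\le|\X|\le dN\binom{n-1}{d-1}=\frac{d^2N}{n}\binom nd .
\]
This gives $r\ge\ln(n/(4d^2N))/(2\ln(4\kappa))$. As $r=N(\pi/n)^d>0$, we obtain $r\ge c\ln(cn/N)$. \hfill$\square$

\end{document}
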